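# Global Convergence of EM for Learning a Shared Representation from Few Samples per Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical way to share information among regression tasks is to give their coefficient vectors a common Gaussian prior and to fit its covariance by EM. This matrix form of sparse Bayesian learning is known empirically to discover low rank structure. To our knowledge, no recovery guarantee has been proved for the iteration. We prove one for Gaussian designs in dimension $d$, when the coefficient vectors span a subspace of dimension $r$. Up to logarithmic factors, $r$ samples per task and $d$ tasks suffice for EM to learn, at a linear rate, a prior that solves new tasks. If the total sample size is of order $r^2d$, again up to logarithmic factors, then all estimates converge to the truth. The iteration starts from a multiple of the identity, reuses the same data, and is not given the rank. The sample sizes do not depend on the condition number of the signal.

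## 1 Introduction

We observe $m$ regression tasks
$$y_i=X_i\bar w_i+e_i\qquad(i=1,\dots,m),\tag{1}$$
where $X_i\in\mathbb R^{n\times d}$ and $n$ is much smaller than $d$. Our main interest is exact recovery, where $e_i=0$. No task can be solved by itself. The tasks are related through the matrix
$$M=\operatorname{avg}_i\,\bar w_i\bar w_i^\top ,$$
whose rank $r\ge1$ is small. Here $\operatorname{avg}_i$ denotes $m^{-1}\sum_{i=1}^m$. The range of $M$ is the shared representation.

Most theory for this problem concerns methods that impose low rank explicitly. Examples are rank-constrained least squares [5], spectral estimation [13], alternating minimization [9, 11], and trace norm regularization [2].

An older approach imposes nothing. It treats the coefficients as draws from $N(0,\Psi)$ and fits an unrestricted covariance $\Psi$ by the EM algorithm [4]. This is the standard algorithm for random coefficient models [7], and it has long been used in multi-task learning [19]. Konobeev, Kuzborskij and Szepesvári [6] found experimentally that it competes with dedicated methods for representation learning. The same update is the basic form of the rank minimization algorithm of Xin and Wipf [16], whose experiments show recovery close to the number of degrees of freedom.

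The existing theory does not explain these observations. The closest results, in [16], describe the objective: its global optimum, and its local optima when the rank is one. They do not show that the iteration finds the solution. If $\Psi$ is restricted to be diagonal, the method becomes sparse Bayesian learning [12]. For that method there are results on global and local optima [14], on EM for orthogonal designs and denoising [17, 18], and on stationary points in a large system limit [15].

There are two obstacles to a recovery theorem. First, model (1) has no restricted isometry property: a coefficient matrix whose only nonzero column is $\bar w_1\in\ker X_1$ has rank one and is invisible. Second, the likelihood is unbounded along priors that are useless for recovery, as we show in Section 2. The fact that EM increases the likelihood therefore does not suffice.

This paper follows the EM trajectory directly and proves that it learns the representation, for general rank and from a nearly minimal number of samples.

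## 2 EM with an Unrestricted Prior Covariance

Under the model $w_i\sim N(0,\Psi)$, $y_i=X_iw_i$, maximum likelihood minimizes
$$\operatorname{avg}_i\left[\ln\det(X_i\Psi X_i^\top)+y_i^\top(X_i\Psi X_i^\top)^{-1}y_i\right].\tag{2}$$
Figure 1 gives the EM algorithm for this objective.

> Initialize $\Psi_0=\gamma I$. For $t=0,1,2,\dots$
>
> - For each task, compute the posterior mean and covariance
> $$\hat w_i^{(t)}=\Psi_tX_i^\top(X_i\Psi_tX_i^\top)^{-1}y_i,\qquad V_i^{(t)}=\Psi_t-\Psi_tX_i^\top(X_i\Psi_tX_i^\top)^{-1}X_i\Psi_t .$$
> - Set $\Psi_{t+1}=\operatorname{avg}_i\big[V_i^{(t)}+\hat w_i^{(t)}\hat w_i^{(t)\top}\big]$.

*Figure 1: EM for the prior covariance.*

We use the standard variational formulas
$$\hat w_i=\arg\min_{X_iw=y_i}w^\top\Psi^{-1}w,\qquad v^\top V_iv=\max_{X_ix=0}\big[2v^\top x-x^\top\Psi^{-1}x\big].\tag{3}$$
Thus each stage solves a convex problem whose penalty is learned from the previous stage. Directions in which $\Psi$ is large are penalized weakly.

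The objective (2) has no minimizer when $2\le n<d$. To see this, choose $g\ne0$ orthogonal to $y_1$, let $v$ be the unit vector along $X_1^\top g$, and let $\Psi$ decrease to $I-vv^\top$. Then $X_1\Psi X_1^\top$ becomes singular, and $y_1$ lies in the range of its limit. The terms of the other tasks almost surely stay bounded. Hence (2) tends to $-\infty$, although the limiting prior is isotropic on a hyperplane.

## 3 Theoretical Analysis

We need one condition on the designs and one on the tasks.

**Assumption 1.** The entries of $X_1,\dots,X_m$ are independent $N(0,1)$ variables, and the vectors $\bar w_i$ are fixed.

**Assumption 2.** There is $\mu\ge1$ such that every set $J$ of tasks satisfies
$$\sum_{i\in J}\bar w_i\bar w_i^\top\preceq\mu(|J|+r)M .$$

The second assumption says that no direction of the representation is carried by only a few tasks. It is invariant under invertible linear maps, so it does not restrict the condition number of $M$. If the $\bar w_i$ are drawn from any centered Gaussian distribution of rank $r$ and $m/r$ is large, a union bound gives $\mu=O(\ln m)$ with high probability.

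**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let Assumptions 1 and 2 hold, and let $e_i=0$. Choose any $L\ge1+\ln m$, and suppose that*
$$C_0rL^4\le n\le\frac{d}{C_0L},\qquad m\ge C_0\mu^2L^2d,\qquad\gamma\ge\frac{n\operatorname{tr}M}{dr}.\tag{4}$$
*Put $\varepsilon_t=CrL(d/n)\gamma\,e^{-nt/(10d)}$. With probability at least $1-1/m$, the following statements hold.*

*(a) For every $t\le e^L$, there is a set $G_t$ of at least $0.99m$ tasks such that*
$$\frac1m\sum_{i\in G_t}\|\hat w_i^{(t)}-\bar w_i\|^2\le\varepsilon_t .$$

*(b) Fix $t\le e^L$ and draw a new $n\times d$ Gaussian design $X$. With probability at least $1-1/m$ over $X$, the estimator $\hat w=\Psi_tX^\top(X\Psi_tX^\top)^{-1}Xw$ satisfies*
$$\mathbf E_w\|\hat w-w\|^2\le\varepsilon_t$$
*for every distribution of $w$ with $\mathbf E\,ww^\top\preceq M$.*

*(c) If also $nm\ge C_0\mu r^2L^5d$, then $\Psi_t\to M$, and for all $t\ge0$,*
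$$\operatorname{avg}_i\|\hat w_i^{(t)}-\bar w_i\|^2\le d^4\gamma\,e^{-nt/(10d)} .$$

Identifying a generic representation requires $n>r$ and, by a dimension count, $m(n-r)\ge r(d-r)$. For polylogarithmic $\mu$, parts (a) and (b) apply with $n=\tilde O(r)$ and $m=\tilde O(d)$. Both the sample size per task and the total sample size are then optimal up to logarithmic factors.

The horizon $t\le e^L$ is a mild restriction, because a target accuracy $\varepsilon$ enters $L$ only through $\ln\ln(\gamma/\varepsilon)$. Part (c) removes the horizon and the exceptional tasks, at the cost of one more factor of $r$.

The algorithm needs no tuning. By Lemma 1 below, the mean squared response is an admissible $\gamma$. The rate $n/d$ has the correct order, since the proof also gives $\Psi_t\succeq\frac\gamma2(1+2n/d)^{-t}I$.

The same iteration is stable under arbitrary errors if it is stopped early. This also covers tasks that lie only approximately in a subspace.

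**Theorem 2.** *Let Assumptions 1 and 2 and condition (4) hold. Let the $e_i$ be arbitrary, with $\sigma^2=\operatorname{avg}_i\|e_i\|^2/n>0$. Suppose that*
$$t_0=\left\lceil\frac{10d}{n}\ln\Big(1+\frac{\gamma rd}{n\sigma^2}\Big)\right\rceil\le e^L .$$
*With probability at least $1-1/m$, there is $t\le t_0$ at which statements (a) and (b) hold with $CL\sigma^2$ in place of $\varepsilon_t$.*

The most comparable guarantees for other algorithms are those for alternating minimization [9, 11]. They use the rank, a spectral initialization and fresh samples at each iteration, and their sample sizes grow polynomially with the condition number. Theorem 1 has none of these requirements. On the other hand, [11] gives statistical rates under random noise, whereas Theorem 2 treats the noise as worst case.

## 4 Proof of the Theorems

The proof is an induction over stages. The error at one stage limits the number of weakly penalized directions, and that number in turn controls the next error. This form of induction was used for reweighted Lasso in [20]. We also use the observation of [1] that a long tail of small covariance eigenvalues acts as a ridge penalty. Here we must show that EM maintains such a tail and lowers the resulting penalty geometrically.

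### 4.1 Auxiliary lemmas

Write $M=UU^\top$ with $U\in\mathbb R^{d\times r}$, and $\bar w_i=U\phi_i$. Then $\operatorname{avg}_i\phi_i\phi_i^\top=I$. For a small absolute constant $\kappa$, set
$$\tau=\frac nd,\qquad\eta=\frac{\kappa}{\sqrt L},\qquad s=\lceil r/\eta^6\rceil,\qquad\delta=\sqrt{\frac{dL}m},\qquad\nu=\frac{sdL}{nm}.$$
The constants $C,C_*,C_1,C_2$ below are absolute and do not depend on $\kappa$ or $C_0$. The value of $C$ may change between occurrences. We take $\kappa$ sufficiently small and then $C_0$ sufficiently large. Condition (4) gives
$$L+2r\le s\le\eta^2n,\qquad\tau\le\kappa\eta^2,\qquad\mu\delta\le\kappa\eta,\qquad r/m\le\nu\le\eta^2\delta^2.\tag{5}$$

Let $T$ be a subspace of dimension $k$. The restriction of a design $X$ to $T$ has $\min(k,n)$ singular values. Let $\xi(X,T)$ be the smallest $\xi\ge0$ such that they all lie within $\sqrt{\min(k,n)}+3\sqrt L+\xi$ of $\sqrt{\max(k,n)}$. For fixed $T$ and Gaussian $X$, the singular value bounds of [3, Theorem II.13] give
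$$\Pr[\xi(X,T)>0]\le2e^{-9L/2}.\tag{6}$$

**Lemma 1.** *With probability at least $1-1/m$:*

*(i) For every $i$, the singular values of $X_i$ lie in $[\sqrt d/2,2\sqrt d]$, and those of its restriction to $\operatorname{range}U$ are at least $\sqrt n/2$.*

*(ii) Every subspace $T$ satisfies $\sum_i\xi(X_i,T)^2\le CdL\dim T$.*

**Proof.** Part (i) follows from (6), applied to $\mathbb R^d$ and to $\operatorname{range}U$.

For (ii), fix $T$ of dimension $k$. The function $F=(\sum_i\xi(X_i,T)^2)^{1/2}$ is 1-Lipschitz in the Gaussian entries, and its median is zero by (6). Gaussian concentration about the median [8] gives $\Pr[F^2>8dkL]\le e^{-4dkL}$.

The $d\times k$ matrices with orthonormal columns have a $1/m$-net in operator norm of size at most $(3m)^{dk}\le e^{2dkL}$. Take a union bound over this net and over $k$. On event (i), passing to the nearest net point changes $F$ by at most $2\sqrt{d/m}\le2$. ∎

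We work on this event from now on. For $\dim T\le3s$, put $\omega_i(T)=\xi(X_i,T)/\sqrt n$. By (5),
$$\Big|\,\|X_iv\|/\sqrt n-\|v\|\,\Big|\le(5\eta+\omega_i(T))\|v\|\qquad(v\in T).\tag{7}$$
We also have
$$\operatorname{avg}_i\omega_i(T)^2\le C\nu,\qquad\operatorname{avg}_i\omega_i(T)^2\phi_i\phi_i^\top\preceq C\mu\nu I\preceq C\eta^2I.\tag{8}$$
The first bound is Lemma 1(ii). For the second, note that $\omega_i^2\le4d/n$. Apply Assumption 2 to $\{i:\omega_i^2>u\}$ and integrate over $0<u<4d/n$. This bounds $\sum_i\omega_i^2\phi_i\phi_i^\top$ by $\mu(\sum_i\omega_i^2+4rd/n)I$.

Now let $\Psi\succ0$ have eigenvalues $\psi_1\ge\dots\ge\psi_d$. Let $\Psi_{\rm lo}$ have the same eigenvectors and eigenvalues $\min(\psi_j,\psi_{s+1})$. The range of $\Psi_{\rm hi}=\Psi-\Psi_{\rm lo}$ lies in the span $B$ of the first $s$ eigenvectors. Define
$$h=\frac n{\operatorname{tr}\Psi_{\rm lo}},\qquad\Theta=(I+h\Psi)^{-1},\qquad\|w\|_\Theta^2=w^\top\Theta w,$$
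$$P(\lambda)=\operatorname{tr}\big[U^\top(I+\lambda\Psi)^{-1}U\big],\qquad Q=hP(h).$$
The effective ridge penalty is $1/h$. The quantity $P(h)=\operatorname{avg}_i\|\bar w_i\|_\Theta^2$ measures the part of the signal that has not yet been learned.

**Definition 1.** The matrix $\Psi$ is *regular* if $h\psi_{s+1}\le\eta^2$ and $h\psi_d\ge\tau/18$.

In Lemmas 2–7, $\Psi$ is regular and $\Psi'$ is its EM update. For a design $X$, define
$$D=\frac hnX\Psi_{\rm lo}X^\top,\qquad K=\frac1nX^\top D^{-1}X,\qquad S=X^\top(X\Psi X^\top)^{-1}X .$$
We write $D_i,K_i,S_i$ when $X=X_i$.

**Lemma 2.** *All but at most $\kappa m/\mu$ tasks satisfy $\|D_i-I\|\le C_*\eta$. Moreover, $\operatorname{avg}_iK_i\preceq(1+C\kappa)I$.*

**Proof.** Let $\Pi_k$ project onto the first $k$ eigenvectors. Put $p_k=\psi_k-\psi_{k+1}$, with $\psi_{d+1}=0$. Then
$$\Psi_{\rm lo}=\sum_{k>s}p_k\Pi_k,\qquad\sum_{k>s}p_k=\psi_{s+1},\qquad\sum_{k>s}kp_k=\frac nh .$$
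Let $\xi_{ik}=\xi(X_i,\operatorname{range}\Pi_k)$. Both for $k<n$ and for $k\ge n$, the definition of $\xi$ gives
$$\|X_i\Pi_kX_i^\top-kI\|\le C\big(n+\sqrt{kn}+\sqrt k\,\xi_{ik}+\xi_{ik}^2\big).$$
Multiply by $hp_k/n$ and sum over $k$. Cauchy–Schwarz and $h\psi_{s+1}\le\eta^2$ yield
$$\|D_i-I\|\le C\eta+\frac{Ch}n\sum_{k>s}p_k\big(\sqrt k\,\xi_{ik}+\xi_{ik}^2\big).\tag{9}$$
Since $\operatorname{avg}_i\xi_{ik}^2\le C\delta^2k$, the last term has average at most $C\delta$. Markov's inequality and $\delta/\eta\le\kappa/\mu$ prove the first claim.

Every task satisfies $D_i\succeq(h\psi_d/(4\tau))I\succeq I/72$. Fix a unit vector $w$ and apply (7) and (8) to its span. The nonexceptional tasks contribute at most $1+C\eta$ to $\operatorname{avg}_iw^\top K_iw$. The exceptional tasks contribute at most $C(\kappa+\nu)$. ∎

For $\dim T\le3s$, call a design *$T$-good* if $\|D-I\|\le C_*\eta$ and $\omega(T):=\xi(X,T)/\sqrt n\le\eta$. By Lemma 2 and (8),
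$$\text{for each such }T,\text{ at most }2\kappa m/\mu\text{ tasks are not }T\text{-good}.\tag{10}$$

**Lemma 3.** *Let $B\subset T\subset T'$ with $\dim T'\le3s$, and let $X$ be $T$-good. For $w\in T$ and $e\in\mathbb R^n$, put*
$$q=X^\top(X\Psi X^\top)^{-1}(Xw+e),\qquad z=\Psi q+q/h-w,\qquad\varrho=\|e\|/\sqrt n .$$
*Then*
$$\tfrac23h\|w\|_\Theta^2\le w^\top Sw\le2h\|w\|_\Theta^2,\qquad\|\Psi q-w\|\le C(\|w\|_\Theta+\varrho).$$
*Moreover, with $\omega=\omega(T')$, every $v\in T'$ satisfies*
$$|v^\top z|\le C\|v\|\big[(\eta+\omega)\|w\|_\Theta+(1+\omega)\varrho\big].$$

**Proof.** By linearity we may treat $e=0$ and $w=0$ separately. Write $q=X^\top g$ with $g=(X\Psi X^\top)^{-1}(Xw+e)$.

*The case $e=0$.* Let $f=w-\Psi_{\rm hi}q\in T$. Then $X\Psi_{\rm lo}X^\top g=Xf$, so $q=hKf$. The compression $K_T$ of $K$ to $T$ is within $C\eta$ of the identity. If $q_T$ is the projection of $q$ onto $T$, then $w=(K_T^{-1}/h+\Psi_{\rm hi})q_T$. Hence
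$$w^\top Sw=w^\top q=h\,w^\top(K_T^{-1}+h\Psi_{\rm hi})^{-1}w,$$
with inverses taken on $T$. The subspace $T$ is invariant under $\Psi_{\rm hi}$, and $h\Psi_{\rm lo}\preceq\eta^2I$. The last expression is therefore within a factor $1\pm C\eta$ of $h\|w\|_\Theta^2$.

Next, $w^\top q=hf^\top Kf+q^\top\Psi_{\rm hi}q$ and $w^\top q=q^\top\Psi q$. These identities give
$$\|f\|^2\le4\|w\|_\Theta^2,\qquad\|\Psi_{\rm lo}q\|^2\le\psi_{s+1}\,w^\top q\le2\eta^2\|w\|_\Theta^2 .$$
We have $\Psi q-w=\Psi_{\rm lo}q-f$ and $z=\Psi_{\rm lo}q+(K-I)f$. It remains to show that
$$|v^\top(K-I)f|\le C(\eta+\omega)\|v\|\|f\| .$$
For $\omega\le1$, this follows from (7) on $T'$ and $\|D-I\|\le C_*\eta$. For $\omega>1$, use $\|Xv\|\le C\omega\sqrt n\|v\|$ and $\|Xf\|\le2\sqrt n\|f\|$. The latter holds because $f\in T$.

*The case $w=0$.* Since $X\Psi X^\top\succeq(n/(2h))I$, we have $\|g\|\le2h\varrho/\sqrt n$. Thus
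$$|v^\top q|/h\le C(1+\omega)\|v\|\varrho,\qquad\|\Psi_{\rm lo}q\|^2\le\psi_{s+1}(n/h)\,g^\top Dg\le8\eta^2\varrho^2 .$$
Finally, $X\Psi_{\rm hi}q=e-(n/h)Dg$ has norm at most $5\sqrt n\varrho$. Since $\Psi_{\rm hi}q\in T$, this gives $\|\Psi_{\rm hi}q\|\le C\varrho$. ∎

**Lemma 4.** *The average posterior covariance $V=\operatorname{avg}_iV_i$ satisfies*
$$\big(\Psi^{-1}+\tfrac54hI\big)^{-1}\preceq V\preceq\Psi-\tfrac12h\Psi^2\Theta .$$

**Proof.** For any $w$, apply Lemma 3 and (10) with $T=B+\operatorname{span}(w)$. This gives $\operatorname{avg}_iS_i\succeq h\Theta/2$, and hence the upper bound.

For the lower bound, write $A=\Psi^{-1}$. Fix $w$, and put $v=(A+hI)w$ and $x_i=h\Psi_{\rm lo}K_iw$. Then
$$X_ix_i=X_iw,\qquad x_i^\top Ax_i\le x_i^\top\Psi_{\rm lo}^{-1}x_i=h\,w^\top K_iw,\qquad\|x_i\|^2\le\eta^2w^\top K_iw .$$
Using $w-x_i$ in (3), we obtain
$$v^\top V_iv\ge w^\top Aw+2h\|w\|^2-2h\,w^\top x_i-x_i^\top Ax_i .$$
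By Lemma 2, the average of the right side is at least $w^\top(A+\frac78hI)w$. Hence $V\succeq(A+\frac78hI)(A+hI)^{-2}$. The claim follows from $(\alpha+\frac78h)(\alpha+\frac54h)\ge(\alpha+h)^2$ for $\alpha\ge0$. ∎

The next lemma reduces the growth of the eigenvalues to scalar recursions with a common budget.

**Lemma 5.** *There are $u_1,\dots,u_d\ge0$ with $\sum_ju_j\le C(Q+h\sigma^2)$ such that the ordered eigenvalues of $\Psi'$ satisfy*
$$\frac1{\psi_j'}\ge e^{-u_j}\Big[\frac1{\psi_j}+\frac13\min\Big(\frac1{\psi_j},h\Big)\Big].$$

**Proof.** Put $Q_i=\hat w_i^\top\Psi^{-1}\hat w_i$. The vector $(I-\Theta)\bar w_i+X_i^+(X_i\Theta\bar w_i+e_i)$ is feasible in (3), where $X_i^+$ is the pseudoinverse. We have $(I-\Theta)^2\Psi^{-1}\preceq h\Theta$ and $\|X_i^+\|^2/\psi_d\le72h/n$. Therefore (7) gives
$$Q_i\le Ch\big[(1+\omega_i^2)\|\bar w_i\|_\Theta^2+\|e_i\|^2/n\big],\qquad\omega_i=\omega_i(\operatorname{range}\Theta U).\tag{11}$$
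By (8), $\operatorname{avg}_iQ_i\le C(Q+h\sigma^2)$.

Let $F=\Psi-\frac12h\Psi^2\Theta$ and $F'=F+\operatorname{avg}_i\hat w_i\hat w_i^\top$. Lemma 4 gives $\Psi'\preceq F'$. Let $e^{u_j}\ge1$ be the ratio of the $j$-th eigenvalues of $F'$ and $F$. Since $F\succeq\Psi/2$,
$$\sum_ju_j=\ln\det(F^{-1}F')\le\operatorname{tr}\big[F^{-1}(F'-F)\big]\le2\operatorname{avg}_iQ_i .$$
Finally, $F=f(\Psi)$ for the increasing function $f(\psi)=\psi/2+\psi/(2+2h\psi)$. With $\alpha=1/\psi$,
$$\frac1{f(\psi)}=\alpha+\frac{\alpha h}{2\alpha+h}\ge\alpha+\frac13\min(\alpha,h).\qquad∎$$

Tasks that are not good may have very inaccurate estimates. However, their contributions to $\Psi'$ are positive semidefinite. We can therefore discard their estimates when showing that the signal is learned.

**Lemma 6.** *Let $P'$ be the function $P$ associated with $\Psi'$. For every $\lambda>0$,*
$$P'(\lambda)\le\Big(1-\frac\tau{76}\Big)P(\lambda+h)+\frac{2r+C\eta^2Q+Ch\sigma^2}{\lambda}.$$

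**Proof.** Let $T=B+\operatorname{range}U$, and let $G$ be the set of $T$-good tasks. Assumption 2 and (10) give
$$\Sigma:=\frac1m\sum_{i\in G}\phi_i\phi_i^\top\succeq\tfrac12I .$$
Put $\tilde\phi_i=\Sigma^{-1}\phi_i$, so that $m^{-1}\sum_G\phi_i\tilde\phi_i^\top=I$ and $m^{-1}\sum_G\tilde\phi_i\tilde\phi_i^\top\preceq2I$. Let $z_i$ be the vector $z$ of Lemma 3 for task $i$, and define
$$\hat U=\frac1m\sum_{i\in G}\hat w_i\tilde\phi_i^\top,\qquad Z=\frac1m\sum_{i\in G}z_i\tilde\phi_i^\top .$$
Cauchy–Schwarz gives $\hat U\hat U^\top\preceq2\operatorname{avg}_i\hat w_i\hat w_i^\top$. Since $\hat w_i=(I-\Theta)(\bar w_i+z_i)$, we also have
$$E:=U-\hat U=\Theta(U-h\Psi Z).$$

To bound $Z$, apply Lemma 3 with $T'=T+\operatorname{range}Z$ and $v=Z\tilde\phi_i$. Write $\omega_i=\omega_i(T')$. By Cauchy–Schwarz,
$$\begin{aligned}\|Z\|_F^2&=\frac1m\sum_{i\in G}(Z\tilde\phi_i)^\top z_i\\&\le C\|Z\|_F\Big(\operatorname{avg}_i(\eta^2+\omega_i^2)\|\bar w_i\|_\Theta^2\Big)^{1/2}+C\sigma\Big(\operatorname{avg}_i(1+\omega_i^2)\|Z\tilde\phi_i\|^2\Big)^{1/2}.\end{aligned}$$
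Using (8) in both terms, we obtain
$$\|Z\|_F^2\le C\big(\eta^2P(h)+\sigma^2\big).\tag{12}$$

Let $N=I+\lambda(\Psi^{-1}+\frac54hI)^{-1}$. By Lemma 4, $I+\lambda\Psi'\succeq N+\frac\lambda2\hat U\hat U^\top$. Apply the identity $u^\top H^{-1}u=\max_v(2v^\top u-v^\top Hv)$ to each column of $U=E+\hat U$, and maximize the two parts separately. This gives
$$P'(\lambda)\le\operatorname{tr}(E^\top N^{-1}E)+2r/\lambda .$$

Work in the eigenbasis of $\Psi$. Let $E_j,U_j,Z_j$ denote rows, and put $x=h\psi_j\ge\tau/18$. Then
$$\|E_j\|^2\le\frac{(1+x/4)(\|U_j\|^2+4x\|Z_j\|^2)}{(1+x)^2},\qquad\frac1{N_{jj}}\le\frac{1+5x/4}{1+(\lambda+h)\psi_j}.$$
Moreover,
$$\frac{(1+x/4)(1+5x/4)}{(1+x)^2}\le\frac{1+3x/4}{1+x}\le1-\frac\tau{76}.$$
Summing over $j$ gives
$$\operatorname{tr}(E^\top N^{-1}E)\le(1-\tau/76)P(\lambda+h)+4h\|Z\|_F^2/\lambda .$$
The lemma now follows from (12). ∎

The last lemma is needed only for Theorem 1(c). Let $\Pi_\perp$ project onto the orthogonal complement of $\operatorname{range}U$, and put $\Delta(\Psi)=\operatorname{tr}(\Pi_\perp\Psi)$.

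We use the following consequence of $\|X_i\|\le2\sqrt d$. Suppose that $\|X_iv\|\ge\sqrt n\|v\|/2$ on a subspace $T$, and let $x_T$ denote projection onto $T$. Then
$$\|x\|^2\le(17/\tau)\|x-x_T\|^2\qquad(x\in\ker X_i),\tag{13}$$
because $X_ix_T=-X_i(x-x_T)$.

**Lemma 7.** *If all $e_i=0$, then*
$$\Delta(\Psi')\le C\mu\nu(1+Q)\Delta(\Psi)+\frac{17\psi_{s+1}}\tau\Big(d+\frac{19Q}\tau\Big).$$

**Proof.** Let $J=\{i:\omega_i(B)>1/4\}$. By (8), $|J|\le C\nu m$. Assumption 2, (8) and (11) give
$$\frac1m\sum_{i\in J}(1+Q_i)\le C\mu\nu(1+Q).$$
Since $V_i+\hat w_i\hat w_i^\top\preceq(1+Q_i)\Psi$, the tasks in $J$ account for the first term.

For $i\notin J$, inequality (13) holds with $T=B$. Hence
$$\|x\|^2\le(17\psi_{s+1}/\tau)\,x^\top\Psi^{-1}x\qquad(x\in\ker X_i).$$
By (3), this gives $V_i\preceq(17\psi_{s+1}/\tau)I$. Also, $\bar w_i-\hat w_i$ is the $\Psi^{-1}$-orthogonal projection of $\bar w_i$ onto $\ker X_i$, so
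$$\|\Pi_\perp\hat w_i\|^2\le\|\hat w_i-\bar w_i\|^2\le(17\psi_{s+1}/\tau)\,\bar w_i^\top\Psi^{-1}\bar w_i .$$
Regularity gives $\Psi^{-1}\preceq(19/\tau)h\Theta$. Averaging completes the proof. ∎

### 4.2 Proof of Theorems 1 and 2

In this subsection, subscripts $t$ and $l$ refer to iterations. In particular, $Q_t=h_tP_t(h_t)$. Define $a_0=1/\gamma$ and $a_{t+1}=a_t+h_t$. We prove by induction that
$$\psi_d^{(t)}\ge\frac1{2a_t},\qquad\operatorname{tr}\Psi_{t,\rm lo}\le\frac{9d}{a_t},\qquad h_t\psi_{s+1}^{(t)}\le\eta^2,\qquad Q_t\le C_1rL\tag{14}$$
in each of two settings.

- *Setting I:* $t\le e^L$, and $2\tau a_l\sigma^2\le r$ for all $l<t$.
- *Setting II:* the hypotheses of Theorem 1(c) hold, and $t$ is arbitrary. Here we also prove that $\Delta(\Psi_t)\le d^3/a_t$.

The first two inequalities in (14) imply
$$\tau/9\le h_t/a_t\le2\tau.\tag{15}$$
Together with the third, they imply that $\Psi_t$ is regular.

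At $t=0$ we have $h_0=\tau/\gamma$, and all claims follow from (4) and (5). Suppose that they hold before time $t$.

**The smallest eigenvalue.** By Lemma 4,
$$1/\psi_d^{(t)}\le2a_{t-1}+\tfrac54h_{t-1}\le2a_t .$$
In particular, $h_t\le2\tau a_t$.

**The remaining eigenvalues.** Let $u_{j,l}$ be the numbers from Lemma 5 at iteration $l$. Put $W=\min(t,\lfloor e^L\rfloor)$ and
$$\bar u_j=\max_{1\le k\le W}\frac1k\sum_{l=t-k}^{t-1}u_{j,l}.$$
We have $\bar u_j\le\sum_{k=1}^Wu_{j,t-k}/k$. Since $Q_l\le C_1rL$ and $h_l\sigma^2\le r$ for $l<t$, it follows that
$$\sum_j\bar u_j\le R:=C_2rL^2 .$$
We claim that
$$a_t\psi_j^{(t)}\le8+144\,\bar u_j/\tau\qquad\text{if }j>r\text{ and }\bar u_j\le1/288.\tag{16}$$

Fix such a $j$. Put
$$b=\min\Big(\frac18,\frac{\tau}{144\bar u_j}\Big)\ge2\tau,\qquad\beta_l=\frac1{a_l\psi_j^{(l)}},\qquad\rho_l=\frac{h_l}{a_l}.$$
Lemma 5 reads
$$\beta_{l+1}\ge e^{-u_{j,l}}\,\frac{\beta_l+\min(\beta_l,\rho_l)/3}{1+\rho_l}.$$
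The fraction is increasing in $\beta_l$. For $\beta_l\le b$, it is at least
$$\beta_l\,\frac{1+\rho_l/(3b)}{1+\rho_l}\ge\beta_l\,e^{\rho_l/(8b)},$$
because $\rho_l\le b\le1/8$. By (15), therefore,
$$\beta_{l+1}\ge\min(\beta_l,b)\exp\Big(\frac\tau{72b}-u_{j,l}\Big).\tag{17}$$

Suppose that $\beta_t<b$. If $\beta_l\ge b$ for some $l\in[t-W,t-1]$, iterate (17) from the last such $l$. Since $\bar u_j\le\tau/(144b)$, we obtain $\beta_t\ge b$, a contradiction.

If there is no such $l$, then $W<t$, because $\beta_0=1$. We are then in Setting II, and $W\ge m$. The Courant–Fischer theorem gives $\psi_j\le\Delta(\Psi)$ for $j>r$, so $\beta_{t-W}\ge d^{-3}$. Iterating (17) gives
$$\beta_t\ge d^{-3}e^{W\tau/18}\ge d^{-3}e^{n/18}\ge1,$$
again a contradiction. Thus $\beta_t\ge b$, which proves (16).

We have $R/s\le C_2\kappa^4\eta^2$. Some $j\in\{r+1,\dots,s+1\}$ therefore has $\bar u_j\le2R/s\le1/288$, and so
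$$a_t\psi_{s+1}^{(t)}\le8+\frac{288R}{s\tau}.$$
Since the eigenvalues are ordered, this also gives the bound in (16) for every $j>s$ with $\bar u_j>1/288$. Consequently,
$$a_t\operatorname{tr}\Psi_{t,\rm lo}\le8d+\frac{432R}\tau\le9d,\qquad h_t\psi_{s+1}^{(t)}\le16\tau+\frac{576R}s\le\eta^2 .$$
In particular, (15) holds at time $t$.

**The unlearned signal.** For $l<t$, we have $\eta^2Q_l\le\kappa^2C_1r\le r$ and $h_l\sigma^2\le r$. The numerator in Lemma 6 is therefore at most $Cr$, with $C$ independent of $C_1$.

For $0\le k\le t$, put $\lambda_k=h_t+\dots+h_{t-k}=a_{t+1}-a_{t-k}$. By (15),
$$\lambda_k\ge a_{t+1}\big[1-(1+\tau/9)^{-(k+1)}\big]\ge\frac{h_t}{20}\min\Big(k+1,\frac1\tau\Big).$$
Apply Lemma 6 repeatedly, starting from $\lambda_0=h_t$. We obtain
$$P_t(h_t)\le P_0(\lambda_t)+\frac{Cr}{h_t}\sum_{k\ge0}\frac{(1-\tau/76)^k}{\min(k+1,1/\tau)}.$$
The sum is at most $C(1+\ln(1/\tau))\le CL$. By the condition on $\gamma$,
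$$P_0(\lambda_t)=\frac{\operatorname{tr}M}{\gamma a_{t+1}}\le\frac r{\tau a_{t+1}}\le\frac{2r}{h_t}.$$
Hence $Q_t\le C_1rL$ for a suitable absolute constant $C_1$.

**The bound on $\Delta$.** In Setting II, the extra sample size condition gives $C\mu\nu(1+Q_{t-1})\le1/2$. We also have $19Q_{t-1}/\tau\le d$ and $\psi_{s+1}^{(t-1)}\le9d/(sa_{t-1})$. By Lemma 7,
$$a_t\Delta(\Psi_t)\le(1+2\tau)\Big(\frac{d^3}2+\frac{306d^3}{ns}\Big)\le d^3 .$$
This completes the induction.

**Conclusions.** Whenever the induction applies, (14) and (15) give
$$a_t\ge\gamma^{-1}e^{\tau t/10},\qquad P_t(h_t)\le\frac{9C_1rL}{\tau a_t}.\tag{18}$$
Let $T=B_t+\operatorname{range}U$, and let $G_t$ be the set of $T$-good tasks. By (10) and Lemma 3, $|G_t|\ge0.99m$ and
$$\frac1m\sum_{i\in G_t}\|\hat w_i^{(t)}-\bar w_i\|^2\le C\big(P_t(h_t)+\sigma^2\big).\tag{19}$$

Now let $X$ be a new design. By (6), with probability at least $1-1/m$, $\xi(X,\cdot)$ vanishes on $T$ and on the ranges of all the $\Pi_k$. The computation (9) then shows that $X$ is $T$-good. If $\mathbf E\,ww^\top\preceq M$, then $w\in\operatorname{range}U$ almost surely, and Lemma 3 gives
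$$\mathbf E_w\|\hat w-w\|^2\le C\operatorname{tr}(\Theta_tM)=CP_t(h_t).\tag{20}$$
When $\sigma=0$, Setting I covers all $t\le e^L$. Thus (18)–(20) prove Theorem 1(a) and (b).

For part (c), the vector $\hat w_i^{(t)}-\bar w_i$ and the range of $V_i^{(t)}$ lie in $\ker X_i$. By Lemma 1(i), inequality (13) holds with $T=\operatorname{range}U$ for every task. Hence
$$\operatorname{avg}_i\Big[\operatorname{tr}V_i^{(t)}+\|\hat w_i^{(t)}-\bar w_i\|^2\Big]\le\frac{17}\tau\Delta(\Psi_{t+1})\le d^4\gamma\,e^{-\tau t/10}.$$
This proves the error bound. The update formula then gives $\Psi_t\to M$.

For Theorem 2, take the first $t$ with $2\tau a_t\sigma^2>r$. By (18), such a time occurs no later than $t_0$, and Setting I applies at that time. Then $P_t(h_t)\le18C_1L\sigma^2$, and (19) and (20) finish the proof. ∎

## 5 Discussion

EM with an unrestricted prior covariance learns a shared linear representation from a nearly minimal number of samples, even though its likelihood has no maximizer. The posterior covariance term in the update is responsible for this. It maintains a tail of small eigenvalues that acts as a ridge penalty. The penalty falls by a factor $1-\Theta(n/d)$ per iteration, slowly enough for the shared directions to be learned before many spurious ones can grow.

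Three limitations remain. The analysis assumes isotropic Gaussian covariates. Convergence on every training task costs a factor of $r$ more data than learning new tasks, and we do not know whether this factor is necessary. Finally, Theorem 2 concerns early stopping under worst case errors, and it does not give the statistical rate of EM when a noise variance is fitted as well.
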